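\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eo}{\mathbb{E}^{\circ}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\iv}[2]{[\![#1:#2]\!]}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\esssup}{ess\,sup}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[teo]{Assumption}
\newtheorem{dfn}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{ex}[teo]{Example}

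\title{Characteristics without Minimizers for Convex Bolza Problems Governed by Stochastic Difference Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We describe the whole subdifferential of the value function of a discrete-time stochastic convex Bolza problem whose initial condition and terminal cost bear on expected states. \'Alvarez, Deride and Hermosilla recover subgradients from Hamiltonian trajectories when a minimizer exists and three qualification conditions hold. We obtain a necessary and sufficient condition without any of these four hypotheses. The end conditions acquire a normal cone in $\R^{2n}$, which accounts for the mass that minimizing sequences concentrate on rare events. Degenerate Lagrangians are replaced by reduced ones that do not depend on the subgradient, and we determine exactly when the reduction on the dual side can be omitted in a stable way. We also show that subgradients propagate along trajectories conditionally, although their averages do not. The results apply to linear-convex control with unbounded noise and degenerate random costs.

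\medskip
\noindent\textbf{Keywords:} convex Bolza problems, stochastic difference equations, Hamiltonian systems, non-existence of minimizers, facial reduction.

\section{Introduction}

Let $(\Omega,\mathscr A,\mu)$ be a probability space with a filtration $\G_\tau\subset\dots\subset\G_T$. We study the value function
\begin{equation}\label{P}\tag{P}
\V_\tau(\xi):=\inf\Big\{\E\Big[\sum_{t=\tau+1}^T L_t(\omega,x_{t-1},\Delta x_t)\Big]+g(\E[x_T])\ \Big|\ \E[x_\tau]=\xi\Big\},
\end{equation}
where $x$ is an adapted process, $\Delta x_t=x_t-x_{t-1}$, and the costs $L_t(\omega,\cdot,\cdot)$ and $g$ are convex and may take the value $+\infty$.

The method of characteristics recovers the subgradients of such a function from a Hamiltonian system. For deterministic convex problems it is due to Rockafellar and Wolenski \cite{RWo} in continuous time and to Deride, Hermosilla and Solla \cite{DHS} in discrete time. \'Alvarez, Deride and Hermosilla \cite{ADH} carried it over to \eqref{P}, building on the duality theory of Rockafellar and Wets \cite{RW83}. They show that $\eta\in\partial\V_\tau(\xi)$ whenever some pair $(x,p)$ satisfies
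\begin{gather}
(-\E^t[\Delta p_t],\Delta x_t)\in\partial H_t(\omega,x_{t-1},\E^t[p_t]),\qquad t=\tau+1,\dots,T,\label{ham}\\
\E[x_\tau]=\xi,\qquad \E^\tau[p_\tau]=-\eta,\qquad -p_T\in\partial g(\E[x_T]).\label{ends}
\end{gather}
Here $H_t$ is the Hamiltonian and $\E^t$ is the conditional expectation given $\G_t$. Their converse \cite[Theorem 3.3]{ADH} has four hypotheses: a bounded minimizer exists, the problem is strictly feasible in a uniform sense, it has bounded recourse, and its state constraints are non-anticipative.

The first hypothesis is a serious restriction, because a constraint on a mean can be met by placing a large state on a rare event. In Example~\ref{ex:conc} the Lagrangian is finite, strictly convex and superlinear for each $\omega$, the other three hypotheses hold, and $\V_\tau(\xi)=|\xi|$. Yet \eqref{ham}--\eqref{ends} can be solved only for $\xi=0$.

Several related results are known. Pennanen and Perkki\"o obtain integrable dual solutions of general convex stochastic programs from a relative continuity condition and a recourse condition \cite{PPsol}. They obtain primal solutions from conditions on recession directions and dual feasibility \cite{PPdual}. Their optimality conditions characterize minimizers, so they do not produce the subgradients at a point where there is none. For static problems, non-attainment under mean constraints goes back to Aumann and Perles \cite{AP}. Csisz\'ar and Mat\'u\v{s} \cite{CM} treat it without qualification for strictly convex scalar integrands, using faces of an effective domain. The subdifferential of a static convex integral contains a normal cone term, as shown by Ioffe and Levin \cite{IL} and, without qualification, by Correa, Hantoute and P\'erez-Aros \cite{CHP}. Our main theorem is a non-anticipative, multistage counterpart of these static formulas. We are not aware of an earlier one.

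Our contributions are as follows.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Theorems~\ref{thm:suff} and~\ref{thm:nec} characterize $\partial\V_\tau$ for every problem with a proper value function. When $x_\tau$ and $x_T$ are integrable, the new end conditions read
\[
(\xi,\zeta)\in(\E[x_\tau],\E[x_T])+\mathcal N_\Lambda(\eta,p_T),\qquad -p_T\in\partial\hat g(\zeta),
\]
for a fixed convex set $\Lambda\subset\R^{2n}$. The processes $x$ and $p$ need not be integrable. For degenerate data we first add redundant constraints and then restrict the conjugates of $L_t$ and $g$ to faces of their domains. Neither operation depends on $(\xi,\eta)$.
\item The first operation is not needed under the qualification conditions of \cite{ADH}, nor under much weaker pointwise ones. If in addition a minimizer exists, we recover \eqref{ham}--\eqref{ends} unchanged (Theorem~\ref{thm:min}).
\item The second operation is trivial exactly when the unreduced system remains solvable under uniformly small changes of the costs (Theorem~\ref{thm:sharp}). Examples show that the other new features are also necessary.
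\item The relation $-\E[p_s]\in\partial\V_s(\E[x_s])$, asserted for intermediate times in \cite[Theorem 3.2]{ADH}, is false in general. Theorem~\ref{thm:prop} gives a conditional relation that does hold.
\end{enumerate}

The proofs use several ideas from elsewhere. Building multipliers by approximation and almost sure limits follows Evstigneev and Fl\aa m \cite{EF}. Restriction to a minimal face is the facial reduction of Borwein and Wolkowicz \cite{BW}. Lemma~\ref{lem:closed} is a form of Stricker's lemma \cite{St}, and the generalized means below are standard for discrete-time local martingales \cite{JS}.

\subsection{Notation and essentials}

We write $\iv{a}{b}=\{a,\dots,b\}$. For a convex set $C$, the symbols $\ri C$, $\delta_C$ and $\mathcal N_C$ denote its relative interior, indicator function and normal cone. The conjugate of a function $h$ is $h^*$, and the pseudoinverse of a matrix $N$ is $N^+$. Projections are orthogonal, and \emph{summable} means having a finite integral. We assume that $\mu$ is complete and that each $\G_t$ contains the null sets. The argument $\omega$ is usually omitted. The measurability rules for normal integrands and random sets are those of \cite[Ch.~14]{RW98}.

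\emph{Faces} \cite[\S18]{Roc}. Each point $c$ of a convex set $C\subset\R^d$ lies in the relative interior of exactly one face $F(C,c)$. This face equals $C\cap(c+S)$, where $S$ is the subspace of all $d$ such that $c\pm\varepsilon d\in C$ for some $\varepsilon>0$. A face contains every convex subset of $C$ whose relative interior it meets. A face properly contained in another has smaller dimension.

\emph{Forward convex combinations.} These replace the $k$th term of a sequence by a finite convex combination of terms of index at least $k$. They preserve limits. By Koml\'os' theorem \cite{Ko}, an $L^1$-bounded sequence of random vectors has forward convex combinations that converge a.s.\ to a finite limit. The same holds for an a.s.\ bounded sequence, by an equivalent change of measure.

\emph{Generalized means.} We use $\E^t[Y]$ whenever $\E^t|Y|<\infty$ a.s. Let $\mathscr E$ be the vector space of random variables
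\[
Y=Y_0+\sum_{t=\tau}^{T-1}m_t,
\]
where $Y_0$ is summable, $m_t$ is $\G_{t+1}$-measurable and $\E^t[m_t]=0$. The \emph{generalized mean} of $Y$ is $\Eo[Y]:=\E[Y_0]$; for vectors it is taken componentwise. Since $\E^\tau\cdots\E^{T-1}[Y]=\E^\tau[Y_0]$, it is well defined and linear. The same identity and the tower property show that an element of $\mathscr E$ that is nonnegative or $\G_\tau$-measurable is summable, with $\E[Y]=\Eo[Y]$.

\section{Stochastic Convex Bolza Problems}

Fix $r\in[1,\infty]$; the setting of \cite{ADH} is $r=\infty$. Throughout the paper we assume:
\begin{itemize}
\item[(A)] Each $L_t:\Omega\times\R^n\times\R^n\to\R\cup\{+\infty\}$ is a proper convex $\G_t$-measurable normal integrand, and $g$ is proper, convex and lower semicontinuous (l.s.c.).
\item[(B)] For each $\beta\in L^r$ there is a summable $\gamma$ such that, a.s., $L_t(\omega,x,v)\ge\gamma$ whenever $|x|,|v|\le\beta$.
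\end{itemize}
The infimum in \eqref{P} is over adapted processes in $L^r$. The function $\V_\tau$ is convex, and we assume that it is proper, since otherwise it has no subgradients.

\begin{rem}
In \cite{ADH} the integrand $L_t$ is only said to be $\mathscr A$-measurable, but $\G_t$-measurability is needed there as well. With trivial $\sigma$-fields and $L_T=|v-Z|^2$, the inclusion \eqref{ham} would equate the constant $p_T$ with the random vector $2(\Delta x_T-Z)$.
\end{rem}

It is convenient to put
\[
K_t(x,y):=L_t(x,y-x),\qquad z_t(x):=(x_{t-1},x_t),\qquad e(x):=(x_\tau,x_T).
\]
Let $\F_s$ be the convex set of adapted processes $\{x_t\}_{t=s}^T$ in $L^r$ such that $K_t(z_t(x))$ is summable for every $t>s$. For $x\in\F_\tau$ we set $I(x):=\E\sum_tK_t(z_t(x))$, and we call $x$ \emph{feasible} if $\E[x_T]\in\dom g$. Unless indicated otherwise, sums run over $t\in\iv{\tau+1}{T}$.

\subsection{A dual representation for the value function}

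Let $\mathscr P$ be the space of processes $\{p_t\}_{t=\tau}^T$ with the following properties. For $t<T$, the vector $p_t$ is $\G_{t+1}$-measurable and $\E^t|p_t|<\infty$ a.s.; moreover, $\E^\tau[p_\tau]$ and $p_T$ are constant. Set
\[
w_t(p):=(-p_{t-1},\E^t[p_t]),\qquad \lambda(p):=(-\E^\tau[p_\tau],p_T)\in\R^{2n}.
\]
For every adapted $x$, integrable or not, summation by parts gives
\begin{equation}\label{parts}
\sum_t w_t(p)\cdot z_t(x)=\lambda(p)\cdot e(x)-\sum_{t=\tau}^{T-1}(p_t-\E^t[p_t])\cdot x_t .
\end{equation}
The last sum has generalized mean zero. Define the dual running cost by
\[
D(p):=\Eo\Big[\sum_tK_t^*(w_t(p))\Big]
\]
if the sum belongs to $\mathscr E$, and by $D(p):=+\infty$ otherwise. The dual value function is
\[
\W_\tau(\eta):=\inf\{D(p)+g^*(-p_T)\mid p\in\mathscr P,\ \E^\tau[p_\tau]=-\eta\}.
\]
Since $K_t^*(w_t(p))=L_t^*(\E^t[\Delta p_t],\E^t[p_t])$, this is the dual problem of \cite{ADH}, posed on a larger space. We also need the function
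\[
\Phi(\lambda):=\sup_{x\in\F_\tau}\{\lambda\cdot\E[e(x)]-I(x)\},\qquad\lambda\in\R^{2n},
\]
and the Fenchel gap $G_t(z,w):=K_t(z)+K_t^*(w)-w\cdot z\ge0$.

\begin{prop}\label{prop:weak}
For $x\in\F_\tau$ and $p\in\mathscr P$,
\begin{equation}\label{gap}
\E\sum_tG_t(z_t(x),w_t(p))=I(x)+D(p)-\lambda(p)\cdot\E[e(x)]
\end{equation}
in $[0,+\infty]$. Hence $D$ is convex, $\Phi(\lambda(p))\le D(p)$, and
\[
\V_\tau^*(\eta)\le\inf_q\{\Phi(\eta,q)+g^*(-q)\}\le\W_\tau(\eta).
\]
\end{prop}

\begin{proof}
By \eqref{parts}, the sum of the gaps differs from $\sum_tK_t^*(w_t(p))$ by an element of $\mathscr E$ with generalized mean $I(x)-\lambda(p)\cdot\E[e(x)]$. Being nonnegative, it lies in $\mathscr E$ exactly when it is summable. This proves \eqref{gap}. The rest follows from the convexity of $G_t(z,\cdot)$ and from Fenchel's inequality for $g$.
\end{proof}

\subsection{Strong duality}

Let $\X(t,\omega)$ be the set of $x$ such that $L_t(\omega,x,v)<\infty$ for some $v$. We call the data $(L,g)$ \emph{regular} if they satisfy the next two conditions.

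\begin{assumption}\label{R1}
There is $\bar x\in\F_\tau$ such that $z_t(\bar x)\in\ri\dom K_t$ a.s.\ for every $t$, and $\E[\bar x_T]\in\ri\dom g$.
\end{assumption}

\begin{assumption}\label{R2}
For each $s\in\iv{\tau}{T-1}$ there is a countable set $\mathscr C_s\subset\F_s$ such that $\{y_s(\omega)\mid y\in\mathscr C_s\}$ is a.s.\ dense in $\X(s+1,\omega)$.
\end{assumption}

For comparison, the qualification conditions of \cite[Assumptions 2.4--2.6]{ADH} are the following, with $r=\infty$ and $\X(T+1)=\R^n$.
\begin{itemize}
\item[(H1)] On each bounded set, the finite values of $L_t$ have a summable upper bound. For each $\rho$ there is $\rho'$ such that, a.s., every $x\in\X(t)$ with $|x|\le\rho$ admits $y\in\X(t+1)$ with $|y|\le\rho'$ and $K_t(x,y)<\infty$.
\item[(H2)] There are a feasible $\bar x$, a constant $\varepsilon>0$ and summable $\alpha_t$ such that, a.s., $K_t\le\alpha_t$ on the ball of radius $\varepsilon$ about $z_t(\bar x)$.
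\item[(H3)] The map $\X(t)$ is $\G_{t-1}$-measurable.
\end{itemize}
Regularity is weaker than these conditions. In fact it can always be arranged.

\begin{prop}\label{prop:reg}
\begin{enumerate}[label=\rm(\alph*),leftmargin=*]
\item Under {\rm(H1)--(H3)} the data are regular, and every $p$ with $D(p)<\infty$ is integrable.
\item For arbitrary data, there is a smallest closed-valued $\G_t$-measurable map $C_t$ that contains $z_t(x)$ a.s.\ for every feasible $x$. Put $C_g:=\cl\{\E[x_T]\mid x\text{ feasible}\}$. The data $K_t+\delta_{C_t}$ and $g+\delta_{C_g}$ satisfy {\rm(A)} and {\rm(B)} and are regular. They have the same feasible processes, with the same costs, as the original data.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Adding a small constant vector to $\bar x_T$ gives Assumption~\ref{R1}. The integrability of $p$ follows from \eqref{gap} and the bound
\[
\varepsilon|w_t(p)|\le G_t(z_t(\bar x),w_t(p))+\alpha_t-K_t(z_t(\bar x)).
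\]

For Assumption~\ref{R2}, let $c$ be a bounded $\G_s$-measurable selection of $\cl\X(s+1)$, let $\theta\in(0,1)$, and start from $y_s=c$. Suppose that $y_s,\dots,y_{t-1}$ are bounded and adapted, have finite stage costs, and satisfy $y_{t-1}\in\cl\X(t)$. Replace this path by $(1-\theta)y+\theta\bar x$, so that $y_{t-1}\in\X(t)$. By (H1), (H3) and measurable selection, there is a bounded $\G_t$-measurable $y_t\in\cl\X(t+1)$ with $K_t(y_{t-1},y_t)<\infty$. After $T-s$ steps we obtain $y\in\F_s$ with
\[
y_s=\bar x_s+(1-\theta)^{T-s}(c-\bar x_s).
\]
Now let $\theta$ run through the rationals in $(0,1)$. Let $c$ run through a Castaing representation of $\cl\X(s+1)$, with each member replaced by $\bar x_s$ where its norm exceeds $m$, for $m=1,2,\dots$

(b) Choose a countable family $\{x^j\}$ of feasible processes with three properties. It is stable under rational convex combinations. The points $\E[x_T^j]$ are dense in $C_g$. For every $t$ and every rational $z\in\R^{2n}$, the variable $\inf_j|z-z_t(x^j)|$ is the essential infimum of $|z-z_t(x)|$ over all feasible $x$. Then $C_t:=\cl\{z_t(x^j)\}_j$ is convex and is the required smallest map. In particular the added constraints are redundant.

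Take $c_j>0$ with sum one such that
\[
\sum_jc_j\Big(\|x^j\|_{L^r}+\E\sum_t|K_t(z_t(x^j))|+|g(\E[x_T^j])|\Big)<\infty,
\]
and put $\bar x=\sum_jc_jx^j$. This process is feasible by convexity, lower semicontinuity and (B). A linear function attaining its maximum over $C_t$ at $z_t(\bar x)$ takes the same value at every $z_t(x^j)$, so it is constant on $C_t$. Thus $z_t(\bar x)\in\ri C_t$. The convex set $\dom(K_t+\delta_{C_t})$ is dense in $C_t$, so it has the same relative interior. The same argument applies to $C_g$, which gives Assumption~\ref{R1}. The restrictions of the $x^j$ to $\iv{s}{T}$ give Assumption~\ref{R2}.
\end{proof}

\textbf{From now on the data are regular.} If they are not regular to begin with, we replace them as in Proposition~\ref{prop:reg}(b). This changes neither $\V_\tau$ nor the minimizers.

\begin{prop}\label{prop:attain}
For every $\lambda\in\dom\Phi$ there is $p\in\mathscr P$ with $\lambda(p)=\lambda$ and $D(p)=\Phi(\lambda)$.
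\end{prop}

\begin{proof}
The function $g$ plays no role here. Write $\lambda=(\eta,q)$, $\bar z_t=z_t(\bar x)$ and
\[
\kappa:=\Phi(\lambda)+I(\bar x)-\lambda\cdot\E[e(\bar x)].
\]
By Proposition~\ref{prop:weak}, it suffices to find $p$ with $\lambda(p)=\lambda$ and $\E\sum_tG_t(\bar z_t,w_t(p))\le\kappa$.

\emph{Step 1: truncated problems.} Enumerate $\bar x$ and the members of all the $\mathscr C_s$ as $y^1=\bar x,y^2,\dots$ Choose $\G_t$-measurable $\beta_t^k\in L^r$ and $\alpha_t^k\in L^1$, increasing in $k$, such that
\[
\beta_t^k\ge k+|z_t(y^j)|,\qquad\alpha_t^k\ge k+|K_t(z_t(y^j))|
\]
for all $j\le k$ for which $z_t(y^j)$ is defined. The compact convex sets $Z_t^k:=\{z\mid |z|\le\beta_t^k,\ K_t(z)\le\alpha_t^k\}$ increase to $\dom K_t$. Hence the nonnegative convex functions
\[
G_t^k(w):=\max_{z\in Z_t^k}\{w\cdot(z-\bar z_t)-K_t(z)+K_t(\bar z_t)\}
\]
increase to $G_t(\bar z_t,\cdot)$.

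The families $z=(z_t)$ of $\G_t$-measurable selections of the $Z_t^k$ form a convex, weakly compact subset of $L^1$. On this set $\E\sum_tK_t(z_t)$ is finite, convex and weakly l.s.c., by (B) and Fatou's lemma. We interchange maximization and integration \cite[Theorem 14.60]{RW98}. We then use the minimax theorem \cite{Fan} for a real function that is concave and upper semicontinuous on a compact convex set and convex in its other variable. This gives
\[
\inf_p\E\sum_tG_t^k(w_t(p))=\max_z\inf_p\E\sum_t\{w_t(p)\cdot(z_t-\bar z_t)-K_t(z_t)+K_t(\bar z_t)\},
\]
where $p$ ranges over the bounded elements of $\mathscr P$ with $\lambda(p)=\lambda$. Writing $z_t=(u_t,v_t)$, we have
\[
\E\sum_tw_t(p)\cdot z_t=\E\Big[-p_\tau\cdot u_{\tau+1}+\sum_{t=\tau+1}^{T-1}p_t\cdot(v_t-u_{t+1})+q\cdot v_T\Big].
\]
So the inner infimum is $-\infty$ unless $u_{\tau+1}$ is $\G_\tau$-measurable and $u_{t+1}=v_t$ for all $t\in\iv{\tau+1}{T-1}$. In that case $z_t=z_t(x)$ for some $x\in\F_\tau$, and the infimum is at most $\kappa$.

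We thus find bounded $p^k\in\mathscr P$ and $\G_t$-measurable $\gamma_t^k$ with
\begin{equation}\label{approx}
\lambda(p^k)=\lambda,\qquad G_t^k(w_t(p^k))\le\gamma_t^k,\qquad\E\sum_t\gamma_t^k\le\kappa+1/k .
\end{equation}
These properties survive forward convex combinations of $(p^k,\gamma^k)$. Put $\Gamma_t^k:=\E^t\sum_{j>t}\gamma_j^k$, so that $\Gamma_T^k=0$. By Koml\'os' theorem we may assume that $\gamma_t^k\to\gamma_t$ and $\Gamma_t^k\to\Gamma_t$ a.s. The limits are summable, and $\E[\Gamma_\tau]\le\kappa$.

\emph{Step 2: pointwise bounds.} Put $a_t^k=-p_{t-1}^k$ and $b_t^k=\E^t[p_t^k]$. Thus $b_t^k=-\E^t[a_{t+1}^k]$ for $t<T$, while $b_\tau^k=-\eta$ and $b_T^k=q$. Fix $s$ and $y\in\mathscr C_s$, and set
\[
h=y-\bar x,\qquad c_t=K_t(z_t(y))-K_t(\bar z_t),\qquad J_t=\E^t\Big[\sum_{j>t}c_j-q\cdot h_T\Big].
\]
For large $k$, \eqref{approx} gives $a_t^k\cdot h_{t-1}+b_t^k\cdot h_t\le\gamma_t^k+c_t$ for all $t>s$. Starting from $-b_T^k\cdot h_T=J_T$, backward induction yields, for $s\le t<T$,
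\begin{equation}\label{tail}
a_{t+1}^k\cdot h_t\le\gamma_{t+1}^k+\Gamma_{t+1}^k+c_{t+1}+J_{t+1},\qquad -b_t^k\cdot h_t\le\Gamma_t^k+J_t .
\end{equation}
At each step the second inequality is the conditional expectation of the first.

Let $\rho_s$ be the projection onto $R_s:=\spn(\X(s+1)-\bar x_s)$. It is $\G_s$-measurable by Assumption~\ref{R2}. We have $\bar x_s\in\ri\X(s+1)$. So for almost every $\omega$, finitely many of the vectors $h_s$, $y\in\mathscr C_s$, have a convex hull that is a neighborhood of $0$ in $R_s$. By \eqref{tail} with $t=s$, the sequences $\rho_sa_{s+1}^k$ and $\rho_sb_s^k$ are a.s.\ bounded.

Let $\Pi_t$ be the projection onto $S_t:=\spn(\dom K_t-\bar z_t)$. For some $\varepsilon(\omega)\in(0,1]$, we have $K_t\le K_t(\bar z_t)+1$ on the ball of radius $\varepsilon$ about $\bar z_t$ in $\bar z_t+S_t$. This ball lies in $Z_t^k$, so $\varepsilon|\Pi_t(a_t^k,b_t^k)|\le\gamma_t^k+1$. After further forward convex combinations, the sequences $\rho_sa_{s+1}^k$, $\rho_sb_s^k$ and $\Pi_t(a_t^k,b_t^k)$ all converge a.s.

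\emph{Step 3: the limit.} Define $a_{s+1}:=\lim\rho_sa_{s+1}^k$, $b_\tau:=-\eta$ and $b_T:=q$. Since $S_t\subset R_{t-1}\times\R^n$, we have $\Pi_t(a,0)=\Pi_t(\rho_{t-1}a,0)$ for all $a$. For $\tau<t<T$, consider the $\G_t$-measurable linear map $N_tb:=(\Pi_t(0,b),\rho_tb)$. The sequence $N_tb_t^k$ converges, and we put $b_t:=\lim N_t^+N_tb_t^k$. Then
\[
\rho_sb_s^k\to\rho_sb_s,\qquad\Pi_t(a_t^k,b_t^k)\to\Pi_t(a_t,b_t).
\]
Every point of $\dom K_t$ eventually lies in $Z_t^k$, so \eqref{approx} gives
\begin{equation}\label{limgap}
G_t(\bar z_t,(a_t,b_t))\le\gamma_t .
\end{equation}

\emph{Step 4: restoring the adjoint relation.} The limit need not satisfy $b_s=-\E^s[a_{s+1}]$. We show that the error is controlled by the loss in Fatou's lemma,
\[
\chi_s:=\Gamma_s-\E^s[\gamma_{s+1}+\Gamma_{s+1}]\ge0 .
\]
For $y\in\mathscr C_s$ and large $k$, the variables
\[
Y^k:=\gamma_{s+1}^k+\Gamma_{s+1}^k+c_{s+1}+J_{s+1}-a_{s+1}^k\cdot h_s
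\]
are nonnegative by \eqref{tail}, and $\E^s[Y^k]=\Gamma_s^k+J_s+b_s^k\cdot h_s$. By the conditional Fatou lemma, their limit $Y$ satisfies
\begin{equation}\label{fatou}
\E^s[Y]\le\Gamma_s+J_s+b_s\cdot h_s<\infty .
\end{equation}
In particular $\E^s|a_{s+1}\cdot h_s|<\infty$. Partition $\Omega$ into countably many $\G_s$-measurable sets, on each of which a fixed finite family of the $h_s$ spans $R_s$. Since $a_{s+1}\in R_s$, we obtain $\E^s|a_{s+1}|<\infty$.

Put $\nu_s:=b_s+\E^s[a_{s+1}]$. Inequality \eqref{fatou} now reads $-\nu_s\cdot h_s\le\chi_s$. By density, a.s.,
\[
-\nu_s\cdot(u-\bar x_s)\le\chi_s\qquad\text{for all }u\in\X(s+1).
\]
Define $p_s:=\nu_s-a_{s+1}$ for $s<T$, and $p_T:=q$. Then $\E^s[p_s]=b_s$, so $p\in\mathscr P$, $\lambda(p)=\lambda$ and $w_{s+1}(p)=(a_{s+1}-\nu_s,b_{s+1})$. The last display and \eqref{limgap} give
\[
G_{s+1}(\bar z_{s+1},w_{s+1}(p))\le\gamma_{s+1}+\chi_s.
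\]
The expectations of the right-hand sides telescope to $\E[\Gamma_\tau]\le\kappa$.
\end{proof}

\begin{prop}\label{prop:strong}
For all $\eta$,
\[
\V_\tau^*(\eta)=\min_q\{\Phi(\eta,q)+g^*(-q)\}=\W_\tau(\eta),
\]
and the infimum defining $\W_\tau(\eta)$ is attained when it is finite.
\end{prop}

\begin{proof}
Let $B:=\{\E[x_T]\mid x\in\F_\tau\}$ and $\bar b:=\E[\bar x_T]$. We first show that $\bar b\in\ri B$. Suppose that $q\cdot(b-\bar b)\le0$ on $B$. The integrands
\[
K_t':=\max\{K_t-K_t(\bar z_t)-1,\,0\}
\]
have the same domains and the same sets $\F_s$ as the $K_t$. For them, the supremum defining $\Phi(0,q)$ is attained at $\bar x$. Proposition~\ref{prop:attain} and \eqref{gap} give $p$ with $\lambda(p)=(0,q)$ and $w_t(p)\in\partial K_t'(\bar z_t)=S_t^\perp$. Thus $\sum_tw_t(p)\cdot(z_t(x)-\bar z_t)=0$ for every $x\in\F_\tau$. By \eqref{parts}, $q\cdot(b-\bar b)=0$ on $B$. This proves that $\bar b\in\ri B$.

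By Proposition~\ref{prop:weak} we may assume $\V_\tau^*(\eta)<\infty$. The convex function
\[
h(b):=\inf\{I(x)-\eta\cdot\E[x_\tau]\mid x\in\F_\tau,\ \E[x_T]=b\}
\]
has domain $B$. It is finite at $\bar b\in\ri B$, because $h(\bar b)\ge-\V_\tau^*(\eta)-g(\bar b)$, so it is proper. Also $h^*=\Phi(\eta,\cdot)$ and $\inf(h+g)=-\V_\tau^*(\eta)$. The relative interiors of $\dom h$ and $\dom g$ meet, so Fenchel's duality theorem \cite[Theorem 31.1]{Roc} gives the first equality. Proposition~\ref{prop:attain} gives the rest.
\end{proof}

\section{Discrete-time method of characteristics}

The Hamiltonian of $L_t$ is the concave-convex function
\[
H_t(x,p):=\sup_v\{p\cdot v-L_t(x,v)\}.
\]
Its subdifferential $\partial H_t$ is the product of the superdifferential in $x$ and the subdifferential in $p$. By \cite[Theorem 37.5]{Roc}, the inclusion \eqref{ham} is equivalent to $(\E^t[\Delta p_t],\E^t[p_t])\in\partial L_t(x_{t-1},\Delta x_t)$, that is, to
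\begin{equation}\label{EL}
w_t(p)\in\partial K_t(z_t(x)).
\end{equation}

\subsection{The reduced system and the main result}

Let $\Theta(\eta,q):=\Phi(\eta,q)+g^*(-q)$. Its domain is nonempty because $\V_\tau$ is proper. Pick $(\eta^\circ,q^\circ)\in\ri\dom\Theta$ and put
\[
\Lambda:=F(\dom\Phi,(\eta^\circ,q^\circ)),\qquad F_g:=F(\dom g^*,-q^\circ).
\]
These are the smallest faces such that $(\eta,q)\in\Lambda$ and $-q\in F_g$ for all $(\eta,q)\in\dom\Theta$. Let $\Pi$ be the projection onto the subspace parallel to $\Lambda$. The set
\[
\mathscr D:=\{p\in\mathscr P\mid D(p)<\infty,\ \lambda(p)\in\Lambda\}
\]
is convex, and $\lambda(\mathscr D)=\Lambda$ by Proposition~\ref{prop:attain}. For $p\in\mathscr D$ write $F_t(p):=F(\dom K_t^*,w_t(p))$.

\begin{lemma}\label{lem:face}
There are $p^j\in\mathscr D$ such that the faces $F_t(p^j)$ increase with $j$ and their union $F_t$ contains $w_t(p)$ a.s.\ for every $p\in\mathscr D$. For almost every $\omega$, we have $F_t=F_t(p^j)$ for large $j$. The affine hull of $F_t$ is $\G_t$-measurable.
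\end{lemma}

\begin{proof}
The subspace parallel to $F_t(p)$ is $\bigcup_{m\ge1}\{d\mid K_t^*(w_t(p)\pm d/m)\le m\}$, so it is $\G_t$-measurable. Put $m(p):=\E\sum_t\dim F_t(p)$. The face $F_t(\frac12(p+p'))$ contains both $F_t(p)$ and $F_t(p')$. By successive averaging we therefore find a sequence $p^j$ along which the faces increase and $m(p^j)\to\sup_{\mathscr D}m$. Increasing faces stabilize, since their dimensions are bounded.

Given $p\in\mathscr D$, let $A$ be the event that $w_t(p)\notin F_t$ for some $t$. Then $m(\frac12(p+p^j))\ge m(p^j)+\mu(A)$ for all $j$, so $\mu(A)=0$.
\end{proof}

Thus $F_t$ is the smallest face of $\dom K_t^*$ that carries all the processes in $\mathscr D$. The \emph{reduced data} are
\[
\hat K_t:=(K_t^*+\delta_{F_t})^*,\qquad\hat L_t(x,v):=\hat K_t(x,x+v),\qquad\hat g:=(g^*+\delta_{F_g})^*,
\]
and $\hat H_t$ is the Hamiltonian of $\hat L_t$. A face of a convex set is its intersection with an affine set. Hence $K_t^*+\delta_{F_t}$ and $g^*+\delta_{F_g}$ are l.s.c., and they are the conjugates of $\hat K_t$ and $\hat g$.

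We have $\hat L=L$ and $\hat g=g$ as soon as some $p$ with $D(p)<\infty$ satisfies
\begin{equation}\label{dualslater}
w_t(p)\in\ri\dom K_t^*\ \text{ a.s.\ for all }t,\qquad -p_T\in\ri\dom g^* .
\end{equation}
This is automatic when these domains are relatively open. Examples are convex quadratic functions on affine sets, and functions that are superlinear for each $\omega$, with no uniformity in $\omega$.

\begin{dfn}\label{def:char}
A \emph{Hamiltonian trajectory for $H$} is a pair $(x,p)$ that satisfies \eqref{ham} a.s., where $x$ is adapted, $p\in\mathscr P$ and $D(p)<\infty$. Trajectories for $\hat H$ are defined by putting $\hat H_t$ in \eqref{ham}.

A \emph{characteristic from $(\xi,\eta)$} is a Hamiltonian trajectory for $\hat H$ such that $\Pi e(x)$ has a generalized mean and, for some $\zeta\in\R^n$,
\begin{equation}\label{newends}
\E^\tau[p_\tau]=-\eta,\qquad -p_T\in\partial\hat g(\zeta),\qquad(\xi,\zeta)\in\Eo[\Pi e(x)]+\mathcal N_\Lambda(\eta,p_T).
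\end{equation}
\end{dfn}

If $x\in\F_\tau$ and \eqref{ham} holds, then $D(p)<\infty$ follows from \eqref{gap}. The first two conditions in \eqref{newends}, together with $D(p)<\infty$, imply $\lambda(p)\in\dom\Theta\subset\Lambda$. Since $\ker\Pi\subset\mathcal N_\Lambda(\lambda(p))$, the third condition says that
\begin{equation}\label{variational}
\Eo[(\lambda'-\lambda(p))\cdot e(x)]\ge(\lambda'-\lambda(p))\cdot(\xi,\zeta)\qquad\text{for all }\lambda'\in\Lambda .
\end{equation}

The method of characteristics consists of the next two theorems.

\begin{teo}\label{thm:suff}
If $(x,p)$ is a characteristic from $(\xi,\eta)$, then $p$ attains $\W_\tau(\eta)$ and $\xi\in\partial\W_\tau(\eta)$.
\end{teo}

\begin{proof}
Let $\eta'\in\dom\W_\tau$, and let $p'$ attain $\W_\tau(\eta')$. Then $\lambda(p')\in\dom\Theta$, so $p'\in\mathscr D$, $w_t(p')\in F_t$ and $-p_T'\in F_g$. The Hamiltonian inclusion means that $z_t(x)\in\partial(K_t^*+\delta_{F_t})(w_t(p))$. Hence
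\[
\sum_t\{K_t^*(w_t(p'))-K_t^*(w_t(p))-w_t(p'-p)\cdot z_t(x)\}\ge0 .
\]
Take generalized means and use \eqref{parts} and \eqref{variational}. This gives
\[
D(p')-D(p)\ge(\eta'-\eta)\cdot\xi+(p_T'-p_T)\cdot\zeta .
\]
Since $\zeta\in\partial(g^*+\delta_{F_g})(-p_T)$, we also have $g^*(-p_T')-g^*(-p_T)\ge-(p_T'-p_T)\cdot\zeta$. Adding the two inequalities yields
\[
\W_\tau(\eta')\ge D(p)+g^*(-p_T)+(\eta'-\eta)\cdot\xi\ge\W_\tau(\eta)+(\eta'-\eta)\cdot\xi .
\]
The choice $\eta'=\eta$ shows that $p$ is optimal.
\end{proof}

\begin{teo}\label{thm:nec}
If $\xi\in\partial\W_\tau(\eta)$, then every $p$ attaining $\W_\tau(\eta)$ is part of a characteristic from $(\xi,\eta)$. Consequently,
\[
\eta\in\partial\V_\tau(\xi)\iff\V_\tau\text{ is l.s.c.\ at }\xi\text{ and there is a characteristic from }(\xi,\eta).
\]
The lower semicontinuity is automatic for $\xi\in\ri\dom\V_\tau$.
\end{teo}

In the proof, only certain projections of a minimizing sequence can be made to converge. The following lemma assembles their limits into one adapted process. We write $x_{[t]}=(x_\tau,\dots,x_t)$.

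\begin{lemma}\label{lem:closed}
For $t\in\iv{\tau}{T}$, let $N_t$ be a $\G_t$-measurable matrix. If the processes $x^k$ are adapted and $N_tx_{[t]}^k\to\theta_t$ in probability for each $t$, then some adapted $x$ satisfies $N_tx_{[t]}=\theta_t$ a.s.\ for each $t$.
\end{lemma}

\begin{proof}
We use induction on $T$. If $T=\tau$, take $x_\tau=N_\tau^+\theta_\tau$. Otherwise write $N_Tx_{[T]}=N'x_{[T-1]}+N''x_T$. Let $O$ be the projection onto the orthogonal complement of the range of $N''$, and put $M=ON'$. Then $Mx_{[T-1]}^k\to O\theta_T$ in probability. Let $\rho$ be the projection onto the range of
\[
\Sigma:=\E^{T-1}\big[M^\top M/(1+|M|^2)\big].
\]
Since $(\mathrm{Id}-\rho)\Sigma(\mathrm{Id}-\rho)=0$, we have $M=M\rho$ a.s.

Put $y=\rho(x_{[T-1]}^k-x_{[T-1]}^l)$ and $\tilde y=y/(1+|y|)$. As $k,l\to\infty$, dominated convergence gives
\[
\E[\tilde y\cdot\Sigma\tilde y]=\E\big[|M\tilde y|^2/(1+|M|^2)\big]\to0.
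\]
As $\Sigma$ is positive definite on its range, $y\to0$ in probability. So $\rho x_{[T-1]}^k$ converges in probability.

Append the rows of $\rho$ to $N_{T-1}$ and apply the induction hypothesis. The resulting $x_{[T-1]}$ satisfies $Mx_{[T-1]}=O\theta_T$. Thus $\theta_T-N'x_{[T-1]}$ lies in the range of $N''$, and we take $x_T=(N'')^+(\theta_T-N'x_{[T-1]})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
\emph{Step 1: the terminal point.} Let $p$ attain $\W_\tau(\eta)$, and put $\lambda=(\eta,q)=\lambda(p)$. Then $D(p)=\Phi(\lambda)$ and $p\in\mathscr D$. Since $\W_\tau=\min_q\Theta(\cdot,q)$, we have $(\xi,0)\in\partial\Theta(\lambda)$. Moreover,
\[
\Theta(\eta',q')=(\Phi+\delta_\Lambda)(\eta',q')+(g^*+\delta_{F_g})(-q'),
\]
and $(\eta^\circ,q^\circ)$ lies in the relative interior of the domain of each summand. The sum rule \cite[Theorem 23.8]{Roc} gives $\zeta$ such that
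\[
-q\in\partial\hat g(\zeta),\qquad u:=(\xi,\zeta)\in\partial(\Phi+\delta_\Lambda)(\lambda).
\]

\emph{Step 2: a minimizing sequence.} On the range $S$ of $\Pi$, define the proper convex function
\[
\psi(v):=\inf\{I(x)-\lambda\cdot\E[e(x)]\mid x\in\F_\tau,\ \Pi\,\E[e(x)]=v\}.
\]
Its conjugate on $S$ is $\Phi(\lambda+\cdot)$. Since $\Lambda=\dom\Phi\cap(\lambda+S)$, Step 1 gives $\Pi u\in\partial\psi^*(0)$. Hence $(\cl\psi)(\Pi u)=-\Phi(\lambda)$. So there are $x^k\in\F_\tau$ with
\[
\Pi\,\E[e(x^k)]\to\Pi u,\qquad I(x^k)-\lambda\cdot\E[e(x^k)]\to-D(p).
\]
By \eqref{gap}, for every $p'\in\mathscr D$,
\begin{equation}\label{limsup}
\limsup_k\E\sum_tG_t(z_t(x^k),w_t(p'))\le\kappa(p'):=D(p')-D(p)-(\lambda(p')-\lambda)\cdot u .
\end{equation}
By convexity, \eqref{limsup} survives forward convex combinations of the $x^k$.

\emph{Step 3: compactness.} Take the $p^j$ of Lemma~\ref{lem:face}. By \eqref{limsup} there are weights $c_j>0$ such that the sequence
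\[
\sum_jc_j\sum_tG_t(z_t(x^k),w_t(p^j)),\qquad k=1,2,\dots,
\]
is bounded in $L^1$. Apply Koml\'os' theorem to it, and form the same convex combinations of the $x^k$. By convexity, each $G_t(z_t(x^k),w_t(p^j))$ is then a.s.\ bounded in $k$.

Let $\Pi_t^*$ be the projection onto the subspace parallel to $F_t$. For almost every $\omega$, there is $j$ such that $w:=w_t(p^j)\in\ri F_t$. For $d$ in a small ball of that subspace, $K_t^*(w+d)$ is bounded above, and Fenchel's inequality gives
\[
d\cdot z\le G_t(z,w)+K_t^*(w+d)-K_t^*(w).
\]
Hence $\Pi_t^*z_t(x^k)$ is a.s.\ bounded. After further forward convex combinations it converges a.s. Lemma~\ref{lem:closed} provides an adapted $x$ with $\Pi_t^*z_t(x)=\lim_k\Pi_t^*z_t(x^k)$ for all $t$.

\emph{Step 4: the Hamiltonian inclusion.} For $w\in F_t$, the reduced gap is
\[
\hat G_t(z,w):=\hat K_t(z)+K_t^*(w)-w\cdot z=\sup_{w'\in F_t}\{(w'-w)\cdot z-K_t^*(w')+K_t^*(w)\}.
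\]
It satisfies $0\le\hat G_t\le G_t$, is l.s.c.\ in $z$, and depends on $z$ only through $\Pi_t^*z$. Fatou's lemma and \eqref{limsup} give
\begin{equation}\label{reducedgap}
\E\sum_t\hat G_t(z_t(x),w_t(p'))\le\kappa(p')\qquad\text{for all }p'\in\mathscr D .
\end{equation}
Since $\kappa(p)=0$, we get $\hat G_t(z_t(x),w_t(p))=0$ a.s. So $(x,p)$ is a Hamiltonian trajectory for $\hat H$.

\emph{Step 5: the end condition.} Subtracting this vanishing gap, we find
\[
\hat G_t(z_t(x),w_t(p'))=K_t^*(w_t(p'))-K_t^*(w_t(p))-w_t(p'-p)\cdot z_t(x).
\]
The left-hand side is summable by \eqref{reducedgap}. Sum over $t$ and use \eqref{parts}. It follows that $(\lambda(p')-\lambda)\cdot e(x)\in\mathscr E$ and
\[
\Eo[(\lambda(p')-\lambda)\cdot e(x)]\ge D(p')-D(p)-\kappa(p')=(\lambda(p')-\lambda)\cdot u .
\]
As $\lambda(\mathscr D)=\Lambda$, the vector $\Pi e(x)$ has a generalized mean and \eqref{variational} holds.

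Finally, $\W_\tau=\V_\tau^*$. So $\eta\in\partial\V_\tau(\xi)$ if and only if $\V_\tau(\xi)=(\cl\V_\tau)(\xi)$ and $\xi\in\partial\W_\tau(\eta)$ \cite[Theorem 23.5]{Roc}. Together with Theorem~\ref{thm:suff}, this gives the stated equivalence.
\end{proof}

In two situations the system takes its classical form. The first is that a minimizer exists. By Proposition~\ref{prop:reg}(a), the next result contains \cite[Theorem 3.3]{ADH}, including the integrability of $p$.

\begin{teo}\label{thm:min}
Let $x$ be feasible with $\E[x_\tau]=\xi$. Then $x$ is a minimizer of \eqref{P} and $\eta\in\partial\V_\tau(\xi)$ if and only if some $p\in\mathscr P$ satisfies \eqref{ham} and \eqref{ends}.
\end{teo}

\begin{proof}
For $p\in\mathscr P$ with $\E^\tau[p_\tau]=-\eta$, identity \eqref{gap} gives
\begin{multline*}
I(x)+g(\E[x_T])+D(p)+g^*(-p_T)-\xi\cdot\eta\\
=\E\sum_tG_t(z_t(x),w_t(p))+\big\{g(\E[x_T])+g^*(-p_T)+p_T\cdot\E[x_T]\big\}.
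\end{multline*}
The right-hand side vanishes exactly when \eqref{ham} and \eqref{ends} hold. By Proposition~\ref{prop:strong}, the left-hand side vanishes for some $p$ exactly when $x$ is optimal and $\V_\tau(\xi)+\V_\tau^*(\eta)=\xi\cdot\eta$.
\end{proof}

In the second situation, existence is a conclusion.

\begin{cor}\label{cor:open}
Suppose that $\dom\Phi$ is open and $\hat L=L$. Then $\xi\in\partial\W_\tau(\eta)$ if and only if there is a Hamiltonian trajectory for $H$ with
\[
\E[x_\tau]=\xi,\qquad\E^\tau[p_\tau]=-\eta,\qquad-p_T\in\partial g(\Eo[x_T]).
\]
Such an $x$ minimizes $\Eo[\sum_tK_t(z_t(y))]+g(\Eo[y_T])$ over all adapted $y$ for which these means exist and $\E[y_\tau]=\xi$. The minimum equals $(\cl\V_\tau)(\xi)$.
\end{cor}

\begin{proof}
Here $\Lambda=\dom\Phi$, $\Pi$ is the identity and $\mathcal N_\Lambda=\{0\}$. The open set $\dom\Phi$ meets $\R^n\times(-\dom g^*)$, hence also its relative interior, so $\hat g=g$. Theorems~\ref{thm:suff} and~\ref{thm:nec} give the equivalence. Identity \eqref{gap} extends, with the same proof, to the processes $y$ in the statement. It shows that their cost is at least $\xi\cdot\eta-\W_\tau(\eta)=(\cl\V_\tau)(\xi)$. By \eqref{parts} and \eqref{EL}, the process $x$ is one of them and achieves equality.
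\end{proof}

\subsection{Sharpness}

Call $(L',g')$ an \emph{$\varepsilon$-perturbation} of $(L,g)$ if it satisfies (A), $L_t\le L_t'\le L_t+\varepsilon$ and $g\le g'\le g+\varepsilon$. Such data are again regular and have a proper value function.

\begin{teo}\label{thm:sharp}
If $\hat L=L$ and $\hat g=g$, the same holds for every $\varepsilon$-perturbation. Otherwise, for every $\varepsilon>0$ there is an $\varepsilon$-perturbation that has no Hamiltonian trajectory for $H'$ with $-p_T$ in the range of $\partial g'$.
\end{teo}

\begin{proof}
An $\varepsilon$-perturbation changes $K_t^*$, $g^*$ and $\Phi$ by bounded amounts. It therefore leaves $\Lambda$, $\mathscr D$, $F_t$ and $F_g$ unchanged, which proves the first claim.

For the second, let $h$ be $K_t^*$ or $g^*$. For $w\in\cl\dom h$, let $d(w)$ be the distance from $w$ to the relative boundary of $\dom h$, with $d=+\infty$ if this boundary is empty. Then
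\[
d(w)=\inf_v\{\delta_{\dom h}^*(v)-v\cdot w\},
\]
where $v$ runs over the unit vectors parallel to $\dom h$. So $d$ is concave and continuous in $w$, and $\G_t$-measurable in $\omega$ when $h=K_t^*$. Put
\[
h':=h-\varepsilon\min\{1,\sqrt d\}\quad\text{on }\dom h,\qquad h':=+\infty\quad\text{elsewhere}.
\]
This function is convex and l.s.c., and the conjugates of the functions $h'$ define an $\varepsilon$-perturbation.

Let $w\in\dom h$ be a relative boundary point and $w^\circ\in\ri\dom h$. By concavity, $d(w+\theta(w^\circ-w))\ge\theta d(w^\circ)$ for $\theta\in[0,1]$. Thus $h'$ has directional derivative $-\infty$ at $w$ in the direction $w^\circ-w$, and $\partial h'(w)=\emptyset$. By \eqref{EL}, a trajectory as in the statement would therefore satisfy \eqref{dualslater}. This would force $\hat L=L$ and $\hat g=g$.
\end{proof}

In Examples~\ref{ex:conc}--\ref{ex:adj} we take $n=1$, $\tau=0$, $r=\infty$, $g=0$ and $\Omega=(0,1)$ with Lebesgue measure, and every $\G_t$ equals $\mathscr A$. The first three examples have $T=1$ and satisfy (H1)--(H3).

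\begin{ex}[The normal cone is needed]\label{ex:conc}
Let $L_1=|x|+\omega^2x^2+v^2$, so that $\hat L=L$. Jensen's inequality and the processes $x_0=x_1=k\xi\mathbf 1_{(0,1/k)}$ show that $\V_0(\xi)=|\xi|$. We have
\[
\Phi(\eta,q)=\frac{q^2}4+\int_0^1\frac{(\max\{|\eta+q|-1,0\})^2}{4\omega^2}\,d\omega,\qquad\Lambda=\{|\eta+q|\le1\}.
\]
Every Hamiltonian trajectory with $p_1=0$ has $|\eta|\le1$ and $x=0$. So \eqref{ends} yields only the vertical segment of the graph of $\partial\V_0$. The two horizontal half-lines come from the cones $\mathcal N_\Lambda(\pm1,0)=\{\pm(\theta,\theta)\mid\theta\ge0\}$.
\end{ex}

\begin{ex}[The state need not be integrable]
Let $L_1=(\omega x-1)^2+v^2$. Then $\Lambda=\dom\Phi=\{\eta+q=0\}$ and $\V_0=0$. The only characteristic has $x_0=x_1=1/\omega$. Here $\Pi e(x)=0$, although $e(x)$ has no mean.
\end{ex}

\begin{ex}[The reduction is needed]
Let $L_1=e^{\sigma x}+v^2$, where $\sigma$ takes each of the values $\pm1$ with positive probability. Then $\V_0=0$. There is no trajectory for $H$, because the constant $p_1-p_0$ would have to equal $\sigma e^{\sigma x_0}$. The reduced Lagrangian is $\hat L_1=v^2$.
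\end{ex}

\begin{ex}[The adjoint need not be integrable]\label{ex:adj}
Let $T=2$ and
\[
K_1(x,y)=x^2+y/\omega+\delta_{[-\omega,\omega]}(y),\qquad K_2(x,y)=-x/\omega+\delta_{[-\omega,\omega]}(x)+y^2 .
\]
These data are regular and minimizers exist, but \eqref{EL} forces $p_1=1/\omega$.

For data that are not regular, there may be no adjoint at all until the constraints of Proposition~\ref{prop:reg}(b) are added. An example is $K_1=\delta_{(-\infty,0]}(y)$ and $K_2=-\sqrt x+\delta_{[0,\infty)}(x)$. It forces $x_1=0$, where $K_2$ has no subgradient.
\end{ex}

\subsection{Intermediate times}

Let $\V_s$ denote the value function of \eqref{P} with initial time $s$. The proof of the relation $-\E[p_s]\in\partial\V_s(\E[x_s])$ in \cite[Theorem 3.2]{ADH} restricts a trajectory to $\iv{s}{T}$. This requires $\E^s[p_s]$ to be constant, and without that the relation can fail.

\begin{ex}
Let $Z$ equal $0$ or $2$ with equal probabilities. Let $\G_0$ be trivial, $\G_1=\G_2=\sigma(Z)$, $g=0$ and
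\[
L_1=\tfrac12(v-Z)^2-Z^3v,\qquad L_2=\tfrac14x^4+\tfrac12v^2 .
\]
The processes $x=(0,Z,Z)$ and $p=(-Z^3,-Z^3,0)$ satisfy \eqref{ham} and \eqref{ends} with $(\xi,\eta)=(0,4)$. By Jensen's inequality, $\V_1(\xi)=\xi^4/4$. Thus $\partial\V_1(\E[x_1])=\{1\}$, whereas $-\E[p_1]=4$.
\end{ex}

The correct statement is conditional. For $q\in\R^n$ and a $\G_s$-measurable vector $\theta$, put
\[
\Phi_s(\theta,q):=\esssup_{y\in\F_s}\Big\{\theta\cdot y_s+\E^s\Big[q\cdot y_T-\sum_{t>s}K_t(z_t(y))\Big]\Big\}.
\]
This is the conjugate of the conditional cost-to-go with terminal cost $-q\cdot y_T$. The next result says that $x_s$ is a subgradient of it at $-\E^s[p_s]$. It assumes neither integrability nor optimality of $x$.

\begin{teo}\label{thm:prop}
Let $(x,p)$ be a Hamiltonian trajectory for $H$, let $s\in\iv{\tau}{T-1}$, and put $\theta_s=-\E^s[p_s]$. Then $\Phi_s(\theta_s,p_T)$ is a.s.\ finite. For every $\G_s$-measurable $\theta$,
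\[
\Phi_s(\theta,p_T)\ge\Phi_s(\theta_s,p_T)+x_s\cdot(\theta-\theta_s)\qquad\text{a.s.}
\]
\end{teo}

\begin{proof}
Write $q=p_T$. For an adjoint process $p'$ on $\iv{s}{T}$ with $p_T'=q$, where $\E^s[p_s']$ may be random, put
\[
D_s(p'):=\E^s\cdots\E^{T-1}\Big[\sum_{t>s}K_t^*(w_t(p'))\Big].
\]
This exists whenever the gaps $G_t(\bar z_t,w_t(p'))$ are summable, in particular for $p'=p$. Fenchel's inequality and summation by parts on $\iv{s}{T}$ give
\begin{equation}\label{condweak}
\Phi_s(-\E^s[p_s'],q)\le D_s(p').
\end{equation}
Since $\F_s\ne\emptyset$, we also have $\Phi_s>-\infty$. So $\Phi_s(\theta_s,q)$ is finite.

It suffices to prove the inequality on each set $A=\{|\theta|+|\Phi_s(\theta,q)|\le m\}\in\G_s$ of positive probability. Consider the problem on $\iv{s}{T}$ under $\mu(\cdot\mid A)$, with $K_{s+1}(x,y)$ replaced by $K_{s+1}(x,y)-\theta\cdot x$. Its admissible processes extend to elements of $\F_s$ by setting them equal to $\bar x$ off $A$. Apply Proposition~\ref{prop:attain} to this problem with $\lambda=(0,q)$, and subtract $\theta$ from the initial value of the resulting adjoint. We obtain $p'$ on $A$ with $-\E^s[p_s']=\theta$, $p_T'=q$ and
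\[
\E[D_s(p')\mid A]\le\E[\Phi_s(\theta,q)\mid A].
\]
By \eqref{condweak}, $D_s(p')=\Phi_s(\theta,q)$ on $A$.

Now sum the inequalities $K_t^*(w_t(p'))-K_t^*(w_t(p))\ge w_t(p'-p)\cdot z_t(x)$ over $t>s$, and take successive conditional expectations. Since $p_T'=p_T$, this gives $D_s(p')-D_s(p)\ge x_s\cdot(\theta-\theta_s)$ on $A$. Applying \eqref{condweak} to $p$ completes the proof.
\end{proof}

\section{Applications to linear-convex problems}

Let $r<\infty$, and let $\V_\tau(\xi)$ be the optimal value of the problem
\begin{equation}\label{LC}\tag{LC}
\begin{cases}
\text{minimize}&\E\sum_{t=\tau}^{T-1}\ell_t(\omega,x_t,u_t)+g(\E[x_T])\quad\text{over adapted }x,u\text{ in }L^r,\\
\text{subject to}&x_{t+1}=A_tx_t+B_tu_t+d_t,\quad u_t\in U_t,\quad\E[x_\tau]=\xi .
\end{cases}
\end{equation}
The matrices $A_t,B_t$ are bounded, the noise $d_t$ lies in $L^r$, and all three are $\G_{t+1}$-measurable. The sets $U_t\subset\R^m$ are nonempty, closed and convex. The function $g\ge0$ is finite and convex. Each $\ell_t$ is $\G_t$-measurable in $\omega$ and convex in $(x,u)$, with
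\[
0\le\ell_t\le\gamma+c(|x|^r+|u|^r)
\]
for a summable $\gamma$ and a constant $c$. Put $f_t(x,u):=\ell_t(x,u)+\delta_{U_t}(u)$.

Minimizing the control out of the stage cost would allow $u_t$ to depend on $\G_{t+1}$. We therefore keep it in the state. Add a time $\tau-1$ with $\G_{\tau-1}=\G_\tau$, and define
\begin{align*}
K_\tau((x,u),(x',u'))&:=\delta_{\{0\}}(x'-x),\\
K_{t+1}((x,u),(x',u'))&:=f_t(x,u)+\delta_{\{0\}}(x'-A_tx-B_tu-d_t).
\end{align*}
The components $u_{\tau-1}$ and $u_T$ are free and cost nothing. The corresponding components of points of $\dom\Phi$ vanish, so we regard $\Lambda$ as a subset of $\R^{2n}$. The domains of the $K_t$ have empty interior, so (H2) never holds for this formulation.

\begin{prop}\label{prop:LC}
Suppose that $\dom g^*$ and, a.s., the sets $\dom f_t^*$ are relatively open. Then $\eta\in\partial\V_\tau(\xi)$ if and only if there are adapted processes $x,u,\pi$, $\G_{t+1}$-measurable vectors $s_t$ and a point $\zeta\in\R^n$ such that:
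\begin{enumerate}[label=\rm(\alph*),leftmargin=*]
\item for $t\in\iv{\tau}{T-1}$, a.s., $x_{t+1}=A_tx_t+B_tu_t+d_t$, $s_t\in\partial f_t(x_t,u_t)$ and
\[
\E^t\big[(A_t^\top\pi_{t+1},B_t^\top\pi_{t+1})-s_t\big]=(\pi_t,0);
\]
\item $\sum_{t=\tau}^{T-1}\{f_t^*(s_t)+\pi_{t+1}\cdot d_t\}$ has a generalized mean;
\item $\pi_\tau=-\eta$, $\pi_T$ is constant, $-\pi_T\in\partial g(\zeta)$ and $(\xi,\zeta)\in\Eo[\Pi e(x)]+\mathcal N_\Lambda(\eta,\pi_T)$.
\end{enumerate}
\end{prop}

\begin{proof}
The value function is finite and convex, hence continuous. Constant controls in $\ri U_t$ give Assumption~\ref{R1}. For Assumption~\ref{R2}, start from a countable dense set of constant state-control pairs and continue with constant controls. So the data are regular. For $a\in\R^{n+m}$ and $(b,b')\in\R^n\times\R^m$,
\[
K_{t+1}^*(a,(b,b'))=f_t^*\big(a+(A_t^\top b,B_t^\top b)\big)+b\cdot d_t+\delta_{\{0\}}(b').
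\]
Its domain is relatively open, and $K_\tau^*$ is the indicator of a subspace. Hence $\hat L=L$ and $\hat g=g$. The inclusion \eqref{EL} says that the state equation holds and that
\[
\E^t[p_t]=(\pi_t,0),\qquad p_{\tau-1}=(\pi_\tau,0),\qquad p_t=(A_t^\top\pi_{t+1},B_t^\top\pi_{t+1})-s_t,
\]
with $s_t\in\partial f_t(x_t,u_t)$. Thus (a)--(c) restate Definition~\ref{def:char}, and Theorem~\ref{thm:nec} applies.
\end{proof}

\subsection{Special case: the linear-quadratic problem}

Take $r=2$, $U_t=\R^m$, $\ell_t=x\cdot P_tx+u\cdot R_tu$ and $g(x)=x\cdot Qx$. The matrices $P_t,R_t$ are bounded and $\G_t$-measurable. All of $P_t,R_t,Q$ are symmetric and only positive semidefinite. The noise may be Gaussian.

\begin{prop}
The set $\Lambda$ is a linear subspace. For every $\xi$, the subgradients of $\V_\tau$ at $\xi$ are exactly the vectors $-\pi_\tau$, where $\pi_\tau$ is constant and $(x,u,\pi,\zeta)$ is a solution of
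\begin{gather*}
x_{t+1}=A_tx_t+B_tu_t+d_t,\qquad\E^t[A_t^\top\pi_{t+1}]=\pi_t+2P_tx_t,\qquad\E^t[B_t^\top\pi_{t+1}]=2R_tu_t,\\
\pi_T=-2Q\zeta,\qquad\Eo[\Pi e(x)]=\Pi(\xi,\zeta),
\end{gather*}
in adapted processes for which $\sum_{t=\tau}^{T-1}\{\ell_t(x_t,u_t)+\pi_{t+1}\cdot d_t\}$ has a generalized mean. In particular, this system is solvable for every $\xi$.
\end{prop}

\begin{proof}
The conjugates of positive semidefinite quadratic forms have subspaces as domains, so Proposition~\ref{prop:LC} applies. Here $s_t=(2P_tx_t,2R_tu_t)$ and $f_t^*(s_t)=\ell_t(x_t,u_t)$.

Let $\|\cdot\|$ be the square root of the expected running cost, which is a seminorm on state-control processes. Every admissible process is a fixed one plus a solution $h$ of the state equation with $d=0$. By the triangle inequality and scaling, $\Phi(\lambda)<\infty$ if and only if $|\lambda\cdot\E[e(h)]|\le c\|h\|$ for some constant $c$ and all such $h$. So $\dom\Phi$ is a subspace. It equals $\Lambda$, and $\mathcal N_\Lambda=\ker\Pi$. Solvability follows because the finite convex function $\V_\tau$ has a subgradient at every point.
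\end{proof}

\end{document}
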